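\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\boldsymbol{\mathcal{M}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the No-Free-Lunch Theorem\\ for MultiTask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multitask learning, $N$ source datasets of $n$ samples each are available to help with a target task. Hanneke and Kpotufe proved that, even if all tasks have the same optimal classifier and many sources are as informative as the target, a learner may be unable to improve on the target-only rate unless it is told something about the sources, such as their ranking. We give a short, elementary proof of the full theorem.
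\begin{itemize}
\item For the lower bound, we start from a problem in which all sources are noisy and make them informative one at a time. By the Cauchy--Schwarz inequality, there is always a source whose replacement barely helps the learner.
\item For the upper bound under a ranking, we compare classifiers through square roots of error counts. The resulting procedure has no tuning parameter and is analyzed by one symmetrization.
\end{itemize}
Changing one parameter of the construction also rules out adaptivity for every $n$, with $N$ only polynomial in $n$.
\end{abstract}

\section{Introduction}

A learner who is given datasets from sources $P_1,\ldots,P_N$ would like to find out, from the data alone, which of them are useful for a target $\D$. The no-free-lunch theorem of Hanneke and Kpotufe \cite[Theorems 5 and 8]{HK}\footnote{Results of \cite{HK} are numbered as in the 2020 arXiv version.} shows that this can be impossible. Suppose that all tasks share an optimal classifier and satisfy a Bernstein condition with exponent $\beta<1$, that each source supplies $n<2/\beta-1$ samples, and that $k$ sources are at least as informative as the target. With a ranking of the sources, excess risk of order $(nk)^{-1/(2-\beta)}$ is achievable up to a logarithm. Without one, and for $N$ large, no learner can guarantee better than the rate $n_\D^{-1/(2-\beta)}$ afforded by its $n_\D$ target samples.

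The purpose of this paper is to prove both halves of this theorem from scratch, with explicit constants. Three observations do the work.

\begin{itemize}
\item \emph{Informative sources can be hidden one at a time.} If all sources are very noisy, the classical two-point argument shows that the learner fails with constant probability. Let $v$ be the $\chi^2$-divergence of an informative dataset from a noisy one. Some noisy source can be made informative while lowering the failure probability by only $O(\sqrt{v/N})$ (Lemma~\ref{lem:swap}). We can do this $k$ times if $N$ is a large enough multiple of $k^2v$, and the hypothesis of the theorem guarantees just that.

\item \emph{Square roots remove the variance terms.} The square root of an error count has fluctuations of constant order, whatever its mean. On this scale a single deviation bound (Lemma~\ref{lem:sqrt}) yields the rate for every $\beta$, without localization.

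\item \emph{Only the estimate of $v$ requires $n$ to be small.} A second choice of informative source gives an impossibility result for all $n$ (Theorem~\ref{thm:alln}).
\end{itemize}

\subsection*{Background and Related Work}

We know of two earlier proofs that adaptivity fails in this model. Both draw the type of each source at random and compare the two resulting mixtures. The original proof \cite[Section 8 and Appendix D]{HK} computes their likelihood ratio through counts of homogeneous datasets. It bounds the probability that the ratio points the wrong way in a sequence of eight propositions, using Slud's anticoncentration inequality three times together with Chernoff and Bernstein bounds. Hanneke and Xu \cite{HX} use Fano's method and an estimate of the KL divergence between mixtures. They allow $n$ to be large, and obtain a lower bound of order $(n\sqrt N)^{-1/(2-\beta)}$ when $N=\Omega(n^{n\beta/(1-\beta)})$. Our argument never compares two mixtures, and its lower bound needs no concentration or anticoncentration inequality. For the cost of adaptation in the different setting of parametric estimation, see \cite{CM}.

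Our hard instance, with a target, a noisy source and a benign source on two points, is that of \cite{HK} with a small change (Remark~\ref{rem:construction}). The tools applied to it are classical: Le Cam's two-point method \cite[Chapter 2]{Tsy} and the second moment of an averaged likelihood ratio \cite{IS}. The variance computation for a sample inserted at a random position appears, for instance, in \cite{AGHSV,HNW}. Making one change at a time, where the algorithm is least sensitive to it, is in the spirit of hybrid arguments such as \cite{BBBV}.

For the upper bound, \cite{HK} intersect confidence sets built on initial segments of the ranking, in the manner of Lepski's method \cite{Lep}. Their analysis rests on a uniform Bernstein inequality, derived from the Klein--Rio concentration inequality by peeling. We keep their idea of consulting every initial segment. Our Lemma~\ref{lem:sqrt} is a form of the Vapnik--Chervonenkis relative deviation inequality \cite{AST}, of which versions for non-identical distributions are known \cite{Cat,DLLZ}. Its proof symmetrizes through Jensen's inequality, as in Panchenko \cite{Pan} and, most closely, Portier \cite{Por}. We give the proof in full, quoting only Sauer's lemma.

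\paragraph{Paper Outline.} Sections~\ref{sec:basic} and~\ref{sec:setting} recall the model, and Section~\ref{sec:overview} states the results. The two halves of the main theorem are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:alln} treats large $n$.

\section{Classification Preliminaries}\label{sec:basic}

Classifiers are maps $\X\to\{\pm1\}$. We write $\land$ and $\lor$ for minimum and maximum, set $1/0=\infty$ and $0^0=1$, and make the usual assumption that suprema over classifiers are measurable.

\begin{assumption}
The hypothesis class $\Hyp$ has at least three elements and finite VC dimension $d$.
\end{assumption}

In particular $d\ge1$. By Sauer's lemma \cite{Sau}, $\Hyp$ labels any $j$ points in at most $(j+1)^d$ ways.

\begin{definition}
For a distribution $P$ of $(X,Y)$, let $R_P(h)\doteq P(h(X)\ne Y)$ and let $h^*_P$ minimize $R_P$ over $\Hyp$. The {\bf excess risk} of $h$ is $\E_P(h)\doteq R_P(h)-R_P(h_P^*)$. The {\bf Bernstein class condition} with parameters $(C_\beta,\beta)$ requires that
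\[
P\big(h(X)\ne h_P^*(X)\big)\le C_\beta\,\E_P(h)^\beta\qquad\text{for all }h\in\Hyp .
\]
\end{definition}

The choice of minimizer is immaterial. For $\beta>0$ the condition makes all minimizers agree almost surely, and for $\beta=0$ and $C_\beta\geq1$ it is vacuous.

\section{Multitask Setting}\label{sec:setting}

Fix $\beta\in[0,1)$, constants $C_\beta,C_\rho\ge2$, and integers $n,N\ge1$ and $n_\D\ge0$. A learner maps a multisample
\[
Z=(Z_1,\ldots,Z_{N+1})\sim\Pi=P_1^n\times\cdots\times P_N^n\times\D^{n_\D}
\]
to an element of $\Hyp$. The following definitions are those of \cite{HK}.

\begin{definition}
A source $P$ has {\bf transfer exponent} $\rho\in(0,\infty]$ if $\E_\D(h)\le C_\rho\,\E_P(h)^{1/\rho}$ for all $h\in\Hyp$. The value $\rho=\infty$ is always valid.
\end{definition}

\begin{definition}
The {\bf multisource class} $\M$ with exponents $\rho_1,\ldots,\rho_N$ consists of all $\Pi$ such that
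\begin{itemize}
\item[(A1)] a single $h^*\in\Hyp$ minimizes the risk under $P_1,\ldots,P_N$ and $\D$;
\item[(A2)] each $P_t$ has transfer exponent $\rho_t$;
\item[(A3)] $P_1,\ldots,P_N$ and $\D$ satisfy the Bernstein class condition with parameters $(C_\beta,\beta)$.
\end{itemize}
For $1\le k\le N$, let $\MM_k$ be the family of classes $\M$ in which at least $k$ of $\rho_1,\ldots,\rho_N$ are at most $1$.
\end{definition}

An \emph{adaptive} learner may depend on everything fixed above and on $k$, but not on the exponents. A \emph{semi-adaptive} learner also receives a ranking, that is, a list of the $N+1$ tasks in nondecreasing order of exponent, where the target has exponent $1$.

\section{Results Overview}\label{sec:overview}

\subsection{The No-Free-Lunch Theorem}

Define
\[
\theta\doteq\frac{2-(n+1)\beta}{2-\beta}=1-\frac{n\beta}{2-\beta},
\]
so that $\theta\in(0,1]$ exactly when $n<2/\beta-1$.

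\begin{theorem}[Impossibility of adaptivity]\label{thm:main}
Let $0\le\beta<1$ and $1\le k\le N$.

$\bullet$ Suppose $n<2/\beta-1$ and $N^\theta\ge4^{n+2}k^2$. For every adaptive learner $\hat h$ there are $\M\in\MM_k$ and $\Pi\in\M$ with
\begin{equation}\label{eq:lower}
\PP_\Pi\Big(\E_\D(\hat h)\ge\tfrac14\big(1\land n_\D^{-1/(2-\beta)}\big)\Big)\ge\frac1{10}.
\end{equation}

$\bullet$ There is a semi-adaptive learner $\tilde h$, using only $\Hyp$, the data and the ranking, such that for all $n$ and $N$, all $\M\in\MM_k$ and all $\Pi\in\M$,
\begin{equation}\label{eq:upper}
\EE_\Pi\big[\E_\D(\tilde h)\big]\le C_\rho\left(\frac{640\,C_\beta\,d\,\ln(2nk+1)}{nk}\right)^{1/(2-\beta)}.
\end{equation}
\end{theorem}

\begin{remark}[The original statements]
Theorem 8 of \cite{HK} concerns $C_\rho=3$, $N=N_P+N_Q$ and the family $\MM_k$ with $k=\lceil N_Q/2\rceil$. It assumes $N_Q\ge C_0$, $N_P\ge3N_Q$ and $N_P^\theta\ge C_1 2^{15n}N_Q^2$. It asserts \eqref{eq:lower} with some probability $c>0$, and the semi-adaptive rate $(nN_Q)^{-1/(2-\beta)}$ up to constants and logarithms. Since $4^{n+2}\le2^{15n}$, Theorem~\ref{thm:main} gives this with $C_0=C_1=1$ and $c=1/10$.

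Theorem 5 of \cite{HK} is the qualitative form. To obtain it, choose $k$ so that the right side of \eqref{eq:upper} is below the desired accuracy. Then for all large $N$, \eqref{eq:lower} provides, for each adaptive learner, a class in $\MM_k$ on which its worst-case expected excess risk is at least $\frac1{40}(1\land n_\D^{-1/(2-\beta)})$.
\end{remark}

\subsection{Beyond Bounded Sample Sizes}

For $\beta=0$, Theorem~\ref{thm:main} already allows every $n$. For $\beta>0$ the same argument gives the following.

\begin{theorem}[Any number of samples per task]\label{thm:alln}
Let $0<\beta<1$, $n,k\ge1$ and $N\ge 64k^2\lor n^{2(1-\beta)/\beta}$. For every adaptive learner $\hat h$ there are $\M\in\MM_k$ and $\Pi\in\M$ with
\[
\PP_\Pi\Big(\E_\D(\hat h)\ge\tfrac14\big(n_\D\lor nN^{\beta/2}\big)^{-1/(2-\beta)}\Big)\ge\frac1{10}.
\]
\end{theorem}

\begin{remark}[Polynomially many tasks suffice]
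Take $k=\lfloor\sqrt N/8\rfloor$ and $n_\D\le nN^{\beta/2}$. The lower bound then exceeds \eqref{eq:upper} by a factor $N^{(1-\beta)/(4-2\beta)}$, up to constants and logarithms. Thus adaptivity fails for every $n$. Hanneke and Xu \cite{HX} first proved this, for a larger value of $k$ and with $N$ superexponential in $n$, and asked how the answer depends on the number of tasks. Theorem~\ref{thm:alln} shows that, for fixed $\beta$, polynomially many tasks already prevent adaptivity.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

If $\nu'$ has density $L$ with respect to $\nu$, write $\chi^2(\nu'\|\nu)\doteq\mathrm{Var}_\nu(L)$. The quantity $1+\chi^2=\EE_\nu[L^2]$ multiplies over independent coordinates. For any event $A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\nu'(A)-\nu(A)|=|\mathrm{Cov}_\nu(L,\mathbf 1_A)|\le\tfrac12\sqrt{\chi^2(\nu'\|\nu)}.
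\end{equation}

\begin{lemma}[Replacing one source]\label{lem:swap}
Let $\Pi$ be a product distribution with $m\geq1$ factors equal to $\nu$, let $\nu'\ll\nu$, and let $A$ be an event. One of these factors can be replaced by $\nu'$ so that the probability of $A$ decreases by at most $\frac12\sqrt{\chi^2(\nu'\|\nu)/m}$.
\end{lemma}

\begin{proof}
The average of the $m$ possible resulting distributions has density $\frac1m\sum_t\frac{d\nu'}{d\nu}(Z_t)$ with respect to $\Pi$, where $t$ runs over the $m$ factors. The summands are i.i.d.\ under $\Pi$, so this density has variance $\chi^2(\nu'\|\nu)/m$. By \eqref{eq:cs} the claimed bound holds on average over $t$, and hence for some $t$.
\end{proof}

\paragraph{Construction.} Among three distinct classifiers, some two are not negatives of each other. So there are $h_+,h_-\in\Hyp$, points $x_0,x_1$ and a label $y_0$ with $h_\pm(x_0)=y_0$ and $h_\pm(x_1)=\pm1$. For $p\in(0,\frac12]$, $\gamma\in(0,1]$ and $\sigma\in\{-1,0,1\}$, let $F_\sigma(p,\gamma)$ put mass $1-p$ on $(x_0,y_0)$ and mass $p(1+\sigma\gamma y)/2$ on $(x_1,y)$ for $y=\pm1$. For $\sigma=\pm1$, the classifier $h_\sigma$ is optimal under $F_\sigma(p,\gamma)$, and
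\begin{equation}\label{eq:F}
\E_{F_\sigma(p,\gamma)}(h)=(1-p)\ind{h(x_0)\ne y_0}+p\gamma\,\ind{h(x_1)\ne\sigma},
\qquad
\chi^2\big(F_\sigma(p,\gamma)\,\|\,F_0(p,\gamma)\big)=p\gamma^2 .
\end{equation}
Let $q\in(0,\frac12]$; Theorem~\ref{thm:main} uses only $q=\frac12$. Set $\epsilon\doteq(nN)^{-1/(2-\beta)}$ and $\epsilon_0\doteq2q\land n_\D^{-1/(2-\beta)}$, and define:
\begin{itemize}
\item {\bf Target:} $\D_\sigma\doteq F_\sigma(\epsilon_0^\beta/2,\ \epsilon_0^{1-\beta}/2)$.
\item {\bf Noisy source:} $P_\sigma\doteq F_\sigma(\epsilon^\beta/2,\ \epsilon^{1-\beta}/2)$.
\item {\bf Benign source:} $Q_\sigma\doteq F_\sigma(q,1)$.
\end{itemize}

For $\sigma=\pm1$, all three satisfy the Bernstein condition, and $Q_\sigma$ has transfer exponent $1$. Indeed, if $h(x_0)\ne y_0$, all three excess risks are at least $\frac12$, so the required inequalities hold because $C_\beta,C_\rho\ge2$. If $h$ agrees with $h_\sigma$ at both points, there is nothing to check. If $h$ errs only at $x_1$, the inequalities follow from
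\[
\epsilon_0^\beta/2\le2(\epsilon_0/4)^\beta,\qquad \epsilon^\beta/2\le2(\epsilon/4)^\beta,\qquad q\le q^\beta,\qquad \epsilon_0/4\le q .
\]
Consequently, any product with target $\D_\sigma$, $k$ sources $Q_\sigma$ and $N-k$ sources $P_\sigma$ belongs to a class in $\MM_k$.

\begin{proposition}\label{prop:hide}
Let $v\doteq\chi^2(Q_\sigma^n\|P_\sigma^n)$, which is the same for $\sigma=\pm1$. Suppose $N\ge2k$ and $N\ge32k^2v$. Then for every adaptive learner $\hat h$ there are $\M\in\MM_k$ and $\Pi\in\M$ with $\PP_\Pi\big(\E_\D(\hat h)\ge\epsilon_0/4\big)\ge1/10$.
\end{proposition}

\begin{proof}
Begin with no benign sources, and let $\Pi_\sigma\doteq(P_\sigma^n)^N\times\D_\sigma^{n_\D}$. Choose $\sigma\in\{\pm1\}$ so that the event $A\doteq\{\hat h(x_1)\ne\sigma\}$ has $\Pi_0(A)\ge\frac12$. By \eqref{eq:F},
\[
1+\chi^2(\Pi_\sigma\|\Pi_0)=\big(1+\epsilon^{2-\beta}/8\big)^{nN}\big(1+\epsilon_0^{2-\beta}/8\big)^{n_\D}\le e^{1/4},
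\]
so \eqref{eq:cs} gives $\Pi_\sigma(A)\ge\frac12-\frac12\sqrt{e^{1/4}-1}>0.23$.

Starting from $\Pi_\sigma$, apply Lemma~\ref{lem:swap} $k$ times, each time replacing a factor $P_\sigma^n$ by $Q_\sigma^n$. At least $N/2$ noisy factors are available at every step, so the final product $\Pi$ satisfies
\[
\Pi(A)\ge0.23-\frac k2\sqrt{\frac{2v}N}\ge0.23-\frac18>\frac1{10}.
\]
It has $k$ benign sources, and on $A$ we have $\E_{\D_\sigma}(\hat h)\ge\epsilon_0/4$ by \eqref{eq:F}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first part]
Take $q=\frac12$, so that $\epsilon_0=1\land n_\D^{-1/(2-\beta)}$. Then $Q_\sigma$ has two atoms of mass $\frac12$, and $P_\sigma$ gives each of them mass at least $\epsilon^\beta/4$. Hence $dQ_\sigma/dP_\sigma\le2\epsilon^{-\beta}$. The second moment of a density is at most its maximum, and $n\le2^{n-1}$, so
\[
v\le(2\epsilon^{-\beta})^n=2^n(nN)^{1-\theta}\le\tfrac12\,4^nN^{1-\theta}.
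\]
Thus $32k^2v\le4^{n+2}k^2N^{1-\theta}\le N$. Also $N\ge N^\theta\ge2k$, and Proposition~\ref{prop:hide} applies.
\end{proof}

\begin{remark}[On the construction]\label{rem:construction}
The benign source in the arXiv version of \cite{HK} is supported on $x_1$ alone. It has no finite transfer exponent if $\Hyp$ contains a classifier that errs only at $x_0$. Giving mass to $x_0$, as we do, covers every $\Hyp$ with $|\Hyp|\geq3$.

Infinite exponents are not needed for the noisy sources: $\E_{\D_\sigma}(h)>0$ forces $\E_{P_\sigma}(h)\ge\epsilon/4$, so $\log_2(4/\epsilon)$ is a valid exponent. The proof also covers randomized learners, by treating the random seed as one more independent factor.
\end{remark}

\section{Upper Bound Analysis}\label{sec:upper}

List the observations as $(X_1,Y_1),(X_2,Y_2),\ldots$, task by task in the order of the ranking. They are independent, though not identically distributed. For $1\le m\le nN+n_\D$ and $h,h'\in\Hyp$, define
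\[
S_m(h,h')\doteq\sum_{i=1}^m\ind{h(X_i)\ne Y_i=h'(X_i)},\qquad
\mu_m(h,h')\doteq\EE\, S_m(h,h'),\qquad
\ell_m\doteq\ln(2m+1).
\]

\begin{quote}
\emph{Rank-based Procedure $\tilde h$:} return a minimizer over $h\in\Hyp$ of
\[
T(h)\doteq\max_m\ \max_{h'\in\Hyp}\ \frac{\sqrt{S_m(h,h')}-\sqrt{S_m(h',h)}}{\sqrt{\ell_m}}.
\]
\end{quote}
All extrema are attained, since the counts take finitely many values.

\begin{lemma}[Deviations of square roots]\label{lem:sqrt}
Let $\Delta\doteq\sup_{m,h,h'}\big|\sqrt{S_m(h,h')}-\sqrt{\mu_m(h,h')}\big|/\sqrt{\ell_m}$. Then $\EE[\Delta^2]\le20d$.
\end{lemma}

\begin{proof}
Fix $m$. Write $S$ and $\mu$ for $S_m(h,h')$ and $\mu_m(h,h')$, and let $S'$ be the same count on an independent copy of the data. Put $U\doteq(S-S')/\sqrt{S+S'}$, with $0/0=0$. The map $y\mapsto(\sqrt x-\sqrt y)^2$ is convex, and $(\sqrt S-\sqrt{S'})^2\le U^2$. Since $\mu=\EE S'$, Jensen's inequality gives
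\[
\EE\sup_{h,h'}e^{(\sqrt S-\sqrt\mu)^2/4}\le\EE\sup_{h,h'}e^{(\sqrt S-\sqrt{S'})^2/4}\le\EE\sup_{h,h'}e^{U^2/4}.
\]
Exchange each observation with its copy according to independent uniform signs $s_i$. This preserves the joint law. Condition on the $2m$ observations before the exchange. For a fixed pair $(h,h')$, the sum $S+S'$ does not depend on the signs, and $S-S'=\sum_is_i\xi_i$ for constants $\xi_i\in\{-1,0,1\}$ with $\sum_i\xi_i^2\le S+S'$. As $\cosh x\le e^{x^2/2}$, we get $\EE_s\,e^{\lambda U}\le e^{\lambda^2/2}$ for all real $\lambda$. With $G$ an independent standard normal variable,
\[
\EE_s\,e^{U^2/4}=\EE_G\,\EE_s\,e^{GU/\sqrt2}\le\EE_G\,e^{G^2/4}=\sqrt2 .
\]
By Sauer's lemma, the pairs $(h,h')$ label the $2m$ points in at most $(2m+1)^{2d}$ ways. Bounding the supremum by a sum,
\[
\EE\sup_{h,h'}e^{(\sqrt S-\sqrt\mu)^2/4}\le\sqrt2\,(2m+1)^{2d}.
\]
Markov's inequality and a union bound over $m$ now give, for $u\ge0$,
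\[
\PP\big(\Delta^2>8d+8+4u\big)\le\sqrt2\sum_{m\ge1}(2m+1)^{-2-u}\le e^{-u}.
\]
Integrating over $u$ yields $\EE[\Delta^2]\le8d+12\le20d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second part]
Let $\nu_i$ be the law of $(X_i,Y_i)$. For all $h\in\Hyp$ and all $m$,
\begin{equation}\label{eq:mu}
\mu_m(h,h^*)-\mu_m(h^*,h)=\sum_{i\le m}\E_{\nu_i}(h)\ge0,\qquad
\mu_m(h,h^*)+\mu_m(h^*,h)=\sum_{i\le m}\nu_i(h\ne h^*).
\end{equation}
The first relation gives $T(h^*)\le2\Delta$, and therefore $T(\tilde h)\le2\Delta$. Now take $m=nk$, and put $a\doteq\mu_m(\tilde h,h^*)/m$ and $b\doteq\mu_m(h^*,\tilde h)/m$. Then
\[
0\le\sqrt a-\sqrt b\le\big(T(\tilde h)+2\Delta\big)\sqrt{\ell_m/m}\le4\Delta\sqrt{\ell_m/m}.
\]
By \eqref{eq:mu}, the Bernstein condition and the concavity of $x\mapsto x^\beta$, we have $a+b\le C_\beta(a-b)^\beta$. Hence
\[
(a-b)^2\le2(a+b)\big(\sqrt a-\sqrt b\big)^2\le32\,C_\beta\,(a-b)^\beta\,\Delta^2\ell_m/m .
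\]
The first $m=nk$ observations come from tasks with exponent at most $1$. Since excess risks lie in $[0,1]$, this means $\E_\D(\tilde h)\le C_\rho\,\E_{\nu_i}(\tilde h)$ for every $i\le m$. Averaging over $i$,
\[
\E_\D(\tilde h)\le C_\rho(a-b)\le C_\rho\big(32\,C_\beta\,\Delta^2\ell_m/m\big)^{1/(2-\beta)}.
\]
Take expectations, and use the concavity of $x\mapsto x^{1/(2-\beta)}$ and Lemma~\ref{lem:sqrt} to obtain \eqref{eq:upper}.
\end{proof}

\section{Impossibility of Adaptivity for Large $n$}\label{sec:alln}

When $n$ is large, a source that often visits $x_1$ is easy to recognize. We therefore lower $q$ until $v$ is bounded.

\begin{proof}[Proof of Theorem~\ref{thm:alln}]
Let $p\doteq\epsilon^\beta/2$ be the mass of $x_1$ under $P_\sigma$, and take
\[
q\doteq\sqrt{p/(2n)}=\tfrac12\big(nN^{\beta/2}\big)^{-1/(2-\beta)},\qquad\text{so that}\qquad
\epsilon_0=\big(n_\D\lor nN^{\beta/2}\big)^{-1/(2-\beta)}.
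\]
The assumption $N\ge n^{2(1-\beta)/\beta}$ is equivalent to $p\le1/(2n)$, that is, to $q\ge p$. Therefore
\[
1+\chi^2(Q_\sigma\|P_\sigma)\le\frac{(1-q)^2}{1-p}+\frac{q^2}{p/2}\le1+\frac1n,
\]
and $v\le(1+1/n)^n-1<2$. Since $N\ge64k^2$, Proposition~\ref{prop:hide} applies.
\end{proof}

\end{document}
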